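\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Smoothed Complexity of Exact Robustness Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smoothed complexity of exact point-wise robustness verification for ReLU networks of every fixed depth.
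Take any network with $L$ hidden layers and $N$ neurons, and perturb the input point by Gaussian noise whose standard deviation in each coordinate equals the $\ell_2$ verification radius.
We prove that the expected number of activation regions within this radius is at most $\poly(N)\exp(\frac32N^{2L/(2L+1)})$.
The bound makes no assumption on the weights, the biases or the input dimension.
It follows that hierarchical search in the style of LayerCert \citep{lim2020} verifies every network of fixed depth in expected \emph{subexponential} time, whereas the worst case takes time $2^{\Theta(N)}$ under the Exponential Time Hypothesis.
Under the randomized form of this hypothesis, we show that the exponent $N^{2L/(2L+1)}$ is optimal among \emph{all} complete verifiers.
We also obtain the optimal dependence on the noise level and the radius, for the $\ell_2$ and $\ell_\infty$ norms and, up to a logarithm, for the $\ell_1$ norm.
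\end{abstract}

\section{Introduction}\label{sec:intro}

A small change to the input of a neural network can change its prediction \citep{szegedy2014}, and one would like to certify that this does not happen around a given point.
Let $f:\bR^d\to\bR^C$ be a ReLU network that predicts the label $y$ at $x$. Counting ties as errors, its point-wise $\ell_p$ robustness is
\begin{equation}\label{eq:robustness}
\epsilon^*(x):=\inf\{\|v-x\|_p : f_j(v)\ge f_y(v)\text{ for some }j\ne y\}.
\end{equation}
Exact verification asks whether $\epsilon^*(x)>r$ for a given radius $r$.
This is intractable in the worst case \citep{katz2017,weng2018}.
For $N$ neurons in $L$ hidden layers, the general running time bounds are $2^N$ and $N^{O(Ld)}$ up to polynomial factors. Both are at least exponential in $N$ when $d$ is comparable to $N$.

Geometric verifiers visit the activation regions of the network in order of their distance from $x$.
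GeoCert \citep{jordan2019} introduced this strategy.
\citet{lim2020} observed that the regions form a nested hyperplane arrangement, and they proved that their hierarchical method LayerCert solves no more convex programs than GeoCert.
This is a relative guarantee. It leaves open how many regions such a search actually meets, and whether a different algorithm could be much faster.
At a carefully placed point the search meets all $2^N$ regions. Test inputs, however, are usually measurements, and measurements are noisy.

In this paper we answer both questions in the smoothed model of \citet{spielman2004}.
An adversary chooses the network and a point $x_0$, and the verifier is run at $x\sim\mathcal N(x_0,\sigma^2I)$. The network itself is not perturbed.
The complexity is governed by the ratio $\rho:=r/\sigma$ through the exponent $K_p$ in Table~\ref{tb:results}. We have two main results.
\begin{enumerate}
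\item \emph{Subexponential verification of every network.}
For $p\in\{2,\infty\}$, the expected number of regions within distance $r$ of $x$ is at most $\poly(N)\exp(\frac32K_p)$ (Theorem~\ref{thm:count}). A hierarchical search solves Problem~\eqref{eq:robustness} up to radius $r$ in expected time $\exp(2K_p)$ times a polynomial (Theorem~\ref{thm:time}).
\item \emph{Optimality among all verifiers.}
Under the randomized Exponential Time Hypothesis (ETH), every complete verifier needs expected time $\exp(\Omega(K_p))$ at each fixed depth (Theorem~\ref{thm:eth}).
\end{enumerate}
For the $\ell_2$ norm and $r=\sigma$, the smoothed complexity with one, two and three hidden layers is therefore
\[
\exp\Theta(N^{2/3}),\qquad \exp\Theta(N^{4/5}),\qquad \exp\Theta(N^{6/7}).
\]
Each added layer makes verification strictly harder, even though the number of neurons stays the same.
More generally $K_2=N(\rho^2/N)^{1/(2L+1)}$, so at fixed depth $K_2=o(N)$ exactly when $r=o(\sigma\sqrt N)$.

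\begin{table}[t]
\centering
\begin{tabular}{clll}
\toprule
Norm & Exponent & Hierarchical search & Any complete verifier\\
\midrule
$\ell_1$ & $K_1:=(N^L\rho)^{1/(L+1)}$ & $(14d)^{2K_1}$ & $\exp(\Omega(K_1))$\\
$\ell_2$ & $K_2:=(N^L\rho)^{2/(2L+1)}$ & $\exp(2K_2)$ & $\exp(\Omega(K_2))$\\
$\ell_\infty$ & $K_\infty:=(N^L\rho\sqrt d)^{2/(2L+1)}$ & $\exp(2K_\infty)$ & $\exp(\Omega(K_\infty))$\\
\bottomrule
\end{tabular}
\caption{Expected running time at a Gaussian-perturbed input, up to polynomial factors. The upper bounds are unconditional and hold for all parameters. The lower bounds assume randomized ETH, fixed $L$ and $N^{\Omega(1)}\le K_p\le\min\{N,d\}$; see Section~\ref{sec:lower}.}
\label{tb:results}
\end{table}

The upper bound comes from comparing a random ball with flat slices of the input space.
We show that a ball around a Gaussian point meets, on average, no more regions than a weighted sum over $k$ of the number met by a $k$-dimensional affine subspace. The weights decay like $(\rho/\sqrt k)^k$.
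The nested arrangement has at most about $(N/k)^{Lk}$ regions on such a subspace, and the product of the two quantities peaks near $k=K_2$.
For the lower bound, we use all $L$ layers to repeat a hard instance periodically, so that a copy of it lies close to the noisy input.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, and $\dist_p(x,R)=\inf_{v\in R}\|x-v\|_p$ with $\dist=\dist_2$.
The variable $\chi^2_k$ is chi-squared with $k$ degrees of freedom, with $\chi_0^2=0$.
We let $\Phi(n,k)=\sum_{i\le k}\binom ni$. A $k$-flat is an affine subspace of dimension at most $k$.

\section{Related work}\label{sec:related}

Worst-case verification is well understood.
\citet{froese2026} show that enumerating the regions in time $N^{O(Ld)}$ is essentially optimal under ETH when $d$ or $L$ is the parameter.
The closest smoothed result is due to \citet{soltanalian2026}, who perturbs the \emph{parameters} of the network, keeps the input box fixed, and rules out expected polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
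That work concerns a different model and gives no upper bound.
We know of no earlier subexponential guarantee that holds for all networks of a given depth in unrestricted dimension.
Randomized smoothing \citep{cohen2019} also adds Gaussian noise to the input, but it certifies an averaged classifier. We verify the given network.

The maximum number of activation regions is studied by \citet{montufar2014}, \citet{raghu2017} and \citet{serra2018}, and we use their layer-by-layer counting argument on slices.
\citet{hanin2019} bound the expected number of regions per unit volume when the parameters are random and the gradients have bounded moments.
Their bound is $(O(N))^d/d!$ for $N\ge d$ and $2^N$ for $N\le d$.
Ours needs neither random parameters nor control of the gradients, and it is subexponential in every dimension.

The idea of bounding neighborhoods of a set through its slices is classical \citep{yomdin2004}. It underlies smoothed analyses of condition numbers \citep{burgisser2008}, and \citet{lezeau2026} use it to bound the probability of lying near the decision boundary of a network with smooth activations.
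Our tools are the conic Steiner and Crofton formulas \citep{mccoy2014,amelunxen2017}.
For an arrangement of hyperplanes through the origin, the relevant sums of intrinsic volumes are given exactly by a theorem of \citet{klivans2011}. Lemma~\ref{lem:transfer} replaces this identity with an inequality that holds for any family of convex sets.

Our lower bounds combine three known devices: sawtooth networks \citep{montufar2014,telgarsky2016}, the encoding of cuts by ReLUs \citep{froese2025,soltanalian2026}, and the rounding of points on a circle by a random diameter \citep{goemans1995}.

\section{Local Structure of ReLU Networks}\label{sec:structure}

\subsection{The Hierarchy of Regions}

A ReLU network with hidden layers of widths $n_1,\dots,n_L$ maps $x^0=x$ to
\[
x^{i}=\relu(W^{i-1}x^{i-1}+b^{i-1})\quad(i\in[L]),\qquad f(x)=W^Lx^L+b^L.
\]
We number its $N=n_1+\dots+n_L$ neurons layer by layer, and write $z_j(x)$ for the input to the $j$-th ReLU.
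Our upper bounds and their proofs also apply when skip connections are allowed.

\begin{definition}(Patterns and regions)
The activation pattern of $v$ is $A^v\in\{-1,+1\}^N$, where $A^v(j)=+1$ if and only if $z_j(v)\ge0$.
For $0\le l\le N$ and $A\in\{-1,+1\}^l$, the region $R_A$ is the set of $v$ such that $A^v$ begins with $A$.
The pattern $A$ is \emph{full} if $l=N$.
\end{definition}

Replace each ReLU by the identity or by zero, as $A$ prescribes. This turns $z_1,\dots,z_l$ into affine functions $z^A_1,\dots,z^A_l$, and induction on $l$ gives
\begin{equation}\label{eq:region}
R_A=\{v : z_j^A(v)\ge0\text{ if }A(j)=+1,\ \ z_j^A(v)<0\text{ if }A(j)=-1\}.
\end{equation}
Thus every region is convex.
Let $P_A$ be the polyhedron obtained by making all inequalities in \eqref{eq:region} weak.
If $R_A$ is nonempty then $P_A$ is its closure, and if $A$ is also full then $f$ is affine on $P_A$.

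\begin{definition}(Local region count)
$\cR_p(x,r)$ is the number of full patterns $A$ with $R_A\ne\emptyset$ and $\dist_p(x,R_A)\le r$.
\end{definition}

\subsection{Regions Near a Noisy Input}

We begin with an example. Let $L=1$ and $z_j(x)=x_j$ for $j\in[N]$, and let $x$ be standard Gaussian.
The region reached by flipping a set $I$ of neurons has squared distance $\sum_{j\in I}x_j^2$ from $x$, so
\[
\bE\,\cR_2(x,r)=\sum_k\binom Nk\,\bP(\chi_k^2\le r^2).
\]
For $r=1$, about two thirds of the neurons change sign somewhere in the ball. The sum is nevertheless only $\exp\Theta(N^{2/3})$, because few of them can change sign \emph{together}.

In a deep network the boundaries of the regions bend, and no such formula is available. The following lemma takes its place.

\begin{lemma}\label{lem:transfer}(From flats to balls)
Let $R_1,\dots,R_M$ be nonempty convex subsets of $\bR^d$, and suppose that for each $k\ge0$ every $k$-flat meets at most $M_k$ of them.
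If $x\sim\mathcal N(x_0,\sigma^2I)$ and $\rho=r/\sigma$, then
\[
\bE\,\#\{i:\dist(x,R_i)\le r\}\ \le\ 12(d+1)\sum_{k=0}^{d+1}M_k\,\bP(\chi^2_k\le\rho^2).
\]
\end{lemma}

The depth of the network enters only through the numbers $M_k$, which the nested arrangement bounds by $\prod_i\Phi(n_i,k)$. This gives our main geometric result.

\begin{theorem}\label{thm:count}(Expected number of nearby regions)
Consider any ReLU network with $L$ hidden layers and $N$ neurons, any $x_0\in\bR^d$ and any $\sigma,r>0$.
Let $x\sim\mathcal N(x_0,\sigma^2I)$, and define $K_p$ as in Table~\ref{tb:results}. Then
\begin{align*}
\bE\,\cR_p(x,r)&\le12(N+2)^2\exp\bigl(\tfrac32K_p\bigr)\qquad\text{for }p\in\{2,\infty\},\\
\bE\,\cR_1(x,r)&\le12(N+2)^2\,(14d)^{\lceil K_1\rceil}.
\end{align*}
\end{theorem}

The bounds are uniform in $x_0$, so they hold for \emph{every} data distribution observed through independent Gaussian noise.
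They are also uniform in $L$. For $r=\sigma$ the $\ell_2$ bound is $2^{o(N)}$ whenever $L=o(\log N)$.
The proofs of both statements are in Appendix~\ref{app:upper}.

\section{Exploring the Nearby Regions}\label{sec:search}

\subsection{Prior Work: GeoCert and LayerCert}

GeoCert and LayerCert-Basic keep a priority queue of patterns.
With the $\ell_p$ priority function and initial upper bound $r$, they expand a pattern $A$ only if $\dist_p(x,P_A)\le r$, and an expansion solves $O(N+C)$ convex programs.
Theorem~\ref{thm:count} controls these patterns unless the network is degenerate.

\begin{proposition}\label{prop:generic}(Patterns expanded by GeoCert and LayerCert)
For every choice of weights and almost every choice of biases, and for all $x$ and $r$, at most $(N+1)\,\cR_p(x,r)$ partial or full patterns $A$ satisfy $P_A\neq\emptyset$ and $\dist_p(x,P_A)\le r$.
\end{proposition}

Some exception is needed. If all neurons define the same hyperplane, then all $2^N$ polyhedra $P_A$ are nonempty, although almost all the regions $R_A$ are empty.

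\subsection{A Search for Arbitrary Networks}

Algorithm~\ref{alg:search} is a small modification of LayerCert-Basic that removes this exception.
It descends the hierarchy one neuron at a time, and it tests $R_A$, rather than $P_A$, for emptiness.
For a full pattern $A$, the subroutine $\texttt{decision\_bound}(A,x,y)$ returns the least distance from $x$ to one of the polyhedra $\{v\in P_A:f_j(v)\ge f_y(v)\}$ with $j\ne y$. It returns $\infty$ if they are all empty.

\begin{algorithm}[t]
\caption{Hierarchical search}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$, its predicted label $y$, radius $r$
\State $U\gets\infty$; \ $Q\gets$ priority queue holding the empty pattern with priority $0$
\While{$Q\ne\emptyset$}
  \State $(\delta,A)\gets Q.\texttt{pop}()$ \Comment{least priority first}
  \If{$\delta\ge U$} \textbf{break}
  \EndIf
  \If{$A$ is full}
    \State $U\gets\min(U,\texttt{decision\_bound}(A,x,y))$
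  \Else
    \For{$A'\in\{(A,-1),(A,+1)\}$}
      \If{$R_{A'}\ne\emptyset$ and $\dist_p(x,P_{A'})\le r$}
        \State $Q.\texttt{push}((\dist_p(x,P_{A'}),A'))$
      \EndIf
    \EndFor
  \EndIf
\EndWhile
\State \textbf{return} $U$ if $U\le r$, and ``$\epsilon^*(x)>r$'' otherwise
\end{algorithmic}
\end{algorithm}

We measure time in bit operations, so the noisy input has to be rounded.

\begin{definition}\label{def:smoothed}(Smoothed instance)
Let the network, $x_0$, $\sigma$ and $r$ be rational, with total encoding length $S$.
The smoothed input $\hat x$ is obtained by drawing $x\sim\mathcal N(x_0,\sigma^2I)$ and rounding each coordinate to the nearest multiple of $\eta:=\min\{r,\sigma\}/d$.
A \emph{complete verifier} is an algorithm, possibly randomized, that decides whether $\epsilon^*(x)>r$ and is correct on every rational instance.
\end{definition}

\begin{theorem}\label{thm:time}(Smoothed complexity of hierarchical search)
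Let $p\in\{1,2,\infty\}$.
Algorithm~\ref{alg:search} is a complete verifier, and it returns $\epsilon^*(x)$ whenever $\epsilon^*(x)\le r$.
For every network, its expected running time at $\hat x$ is at most $\poly(S)\exp(2K_p)$ if $p\in\{2,\infty\}$, and at most $\poly(S)\,(14d)^{2K_1}$ if $p=1$.
\end{theorem}

For $p=2$, distances are represented by their squares, which are rational.
The theorem certifies the observed point $\hat x$. It makes no claim about robustness at $x_0$.

\section{Matching Lower Bounds}\label{sec:lower}

In this section $x_0=0$ and $\sigma=1$, so that $\rho=r$. The proofs are in Appendix~\ref{app:lower}.

\paragraph{Counting regions.}
The $\ell_2$ exponent in Theorem~\ref{thm:count} is correct up to an absolute constant, uniformly in the depth. This needs no complexity assumption.

\begin{theorem}\label{thm:tight}(Tightness of the region count)
If $9L\le K_2\le\min\{N,d\}$, then some network with $L$ hidden layers and $N$ neurons has $\bE\,\cR_2(x,r)\ge2^{K_2/18}$ for $x\sim\mathcal N(0,I)$.
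\end{theorem}

\paragraph{Arbitrary verifiers.}
A verifier that prunes with convex relaxations, as the full LayerCert framework does, might avoid most of these regions.
We show that no such technique can improve the exponent on all networks.
\emph{Randomized ETH} states that for some $s>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $n$ variables in time $O(2^{sn})$.

\begin{definition}(Admissible parameters)
Let $L$, $d$ and the rational number $r$ be functions of $N$ that are computable in time $\poly(N)$, with $d\le\poly(N)$. Write $K=K_p$.
The parameters are \emph{admissible} if there is $\gamma>0$ such that, for all large $N$, we have $LN^\gamma\le K\le\min\{N,d\}$, and $K/L$ at most doubles when $N$ increases by one.
\end{definition}

For example, fixed $L$ and $d=N$ are admissible with $r=1$ when $p\in\{1,2\}$, and with $r=1/\lceil\sqrt d\,\rceil$ when $p=\infty$.

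\begin{theorem}\label{thm:eth}(Optimality of hierarchical search)
Assume randomized ETH. There is an absolute constant $c>0$ such that the following hold for each $p\in\{1,2,\infty\}$ and all admissible parameters.
\begin{enumerate}
\item[(i)] No complete verifier has expected running time at most $\poly(S)\exp(cK/L)$ at $\hat x$ on all networks with these parameters.
\item[(ii)] If $L$ is fixed, no algorithm with running time at most $\poly(S)\exp\bigl(cK/(L(\ln N)^{1/(2L)})\bigr)$ decides whether $\epsilon^*(\hat x)>r$ with probability at least $2/3$ on all such networks. The probability is over $\hat x$ and the coins of the algorithm.
\end{enumerate}
\end{theorem}

For fixed $L$, part (i) matches Theorem~\ref{thm:time}.
Part (ii) shows that the difficulty is not caused by rare inputs.
The reduction produces instances in which $\epsilon^*$ is either at most $r$ or infinite, so the same bounds apply to approximating $\epsilon^*$ within any factor.

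\section{Conclusion}

Gaussian noise in the input makes exact verification subexponential for every ReLU network of fixed depth.
The optimal $\ell_2$ exponent is $(N^Lr/\sigma)^{2/(2L+1)}$, and a search of the nested hyperplane arrangement attains it.
These are asymptotic statements about the hardest networks, and pruning may still help greatly on trained ones.
Two gaps remain in the exponents: a factor $\log d$ for the $\ell_1$ norm, and a factor $L$ in the ETH bound when the depth grows with $N$.
We also do not know the optimal exponent for non-Gaussian noise, such as uniform noise on a cube.

\appendix

\section{Proofs for the Upper Bounds}\label{app:upper}

\subsection{Lemmas on Cones and Arrangements}

Let $\Gamma\subseteq\bR^D$ be a polyhedral cone and let $G$ be a standard Gaussian vector in $\bR^D$.
The intrinsic volume $v_j(\Gamma)$ is the probability that the Euclidean projection of $G$ onto $\Gamma$ lies in the relative interior of a $j$-dimensional face. We use two published facts.

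\paragraph{Steiner formula}(\citealp{mccoy2014}; \citealp[Theorem 3.1]{amelunxen2017}). For every $\rho\ge0$,
\begin{equation}\label{eq:steiner}
\bP(\dist(G,\Gamma)\le\rho)=\sum_{k=0}^Dv_{D-k}(\Gamma)\,\bP(\chi_k^2\le\rho^2).
\end{equation}

\paragraph{Crofton formula}\citep[Eq.~(2.10) and Section 5]{amelunxen2017}.
Suppose that $\Gamma$ is not a linear subspace. If $F$ is a uniformly random linear subspace of codimension $j\in\{0,\dots,D-1\}$, then
\begin{equation}\label{eq:crofton}
\bP(\Gamma\cap F\ne\{0\})=2\bigl(v_{j+1}(\Gamma)+v_{j+3}(\Gamma)+\cdots\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
After translating and scaling, we may assume that $x$ is a standard Gaussian vector $g$ and that $r=\rho$.
We first treat the case in which every $R_i$ is a polytope.
Let $D=d+1$ and
\[
\Gamma_i=\{(\lambda v,\lambda):v\in R_i,\ \lambda\ge0\}\subseteq\bR^D.
\]
This is a polyhedral cone. Its nonzero points have positive last coordinate, so it is not a subspace.

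\emph{Step 1: passing to cones.}
Write $G=(g,g_0)$, and let $\varphi_d$ denote the standard Gaussian density on $\bR^d$.
Fix $\lambda\in[d/D,1]$. Then
\[
\dist((g,\lambda),\Gamma_i)\le\lambda\dist(g/\lambda,R_i)\le\dist(g/\lambda,R_i).
\]
The density of $g/\lambda$ at $u$ is $\lambda^d\varphi_d(\lambda u)\ge e^{-1}\varphi_d(u)$, because $(d/D)^d\ge e^{-1}$ and $\lambda\le1$.
The coordinate $g_0$ is independent of $g$ and lies in $[d/D,1]$ with probability at least $\varphi_1(1)/D$.
Since $\varphi_1(1)/e>1/12$, we obtain
\begin{equation}\label{eq:homog}
\bP(\dist(g,R_i)\le\rho)\le12D\;\bP(\dist(G,\Gamma_i)\le\rho).
\end{equation}

\emph{Step 2: summing the intrinsic volumes.}
We claim that
\begin{equation}\label{eq:sum}
\sum_iv_{D-k}(\Gamma_i)\le M_k\qquad\text{for }0\le k\le D.
\end{equation}
For $k=D$, each term is at most $1$, and $M\le M_D$ because $\bR^d$ is a $D$-flat.
For $k\le d$, let $F$ be a uniformly random subspace of dimension $k+1$, that is, of codimension $D-k-1$.
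By \eqref{eq:crofton} we have $v_{D-k}(\Gamma_i)\le\bP(\Gamma_i\cap F\ne\{0\})$.
The set $F'=\{v:(v,1)\in F\}$ is either empty or an affine subspace of dimension $k$.
If $\Gamma_i\cap F\ne\{0\}$, then $F'$ meets $R_i$.
Hence every $F$ meets at most $M_k$ of the cones nontrivially, and taking expectations gives \eqref{eq:sum}.

Summing \eqref{eq:homog} over $i$ and applying \eqref{eq:steiner} and \eqref{eq:sum} proves the lemma for polytopes.

\emph{Step 3: general convex sets.}
Choose a dense sequence in each $R_i$, and let $R_i^n\subseteq R_i$ be the convex hull of its first $n$ points.
These polytopes satisfy the hypothesis with the same numbers $M_k$, and $\dist(g,R^n_i)$ decreases to $\dist(g,R_i)$.
If $\dist(g,R_i)\le\rho<\rho'$, then $\dist(g,R_i^n)\le\rho'$ for all large $n$.
Monotone convergence gives the desired bound with $\rho'$ on the right-hand side.
Now let $\rho'$ decrease to $\rho$, using the right-continuity of distribution functions.
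\end{proof}

The first inequality in the next lemma is the standard layer-by-layer bound \citep{raghu2017,serra2018}. We include a proof because our regions may be lower-dimensional.

\begin{lemma}\label{lem:slice}
For every $k\ge0$ and $t\in(0,1]$, the number of full regions that meet a given $k$-flat is at most
\[
\prod_{i=1}^L\Phi(n_i,k)\le t^{-Lk}e^{tN}.
\]
\end{lemma}

\begin{proof}
Consider $n$ affine functions on a $k$-flat, and record at each point which of them are nonnegative.
Pick one witness point for each sign vector that occurs.
Adding a sufficiently small positive constant to every function preserves the sign vectors of the witnesses and makes all their values nonzero.
The witnesses then lie in different open cells of an arrangement of at most $n$ hyperplanes, so there are at most $\Phi(n,k)$ of them \citep{zaslavsky1975}.

On a region of the first $i-1$ layers, the inputs to the $n_i$ ReLUs of layer $i$ agree with affine functions.
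So each such region has at most $\Phi(n_i,k)$ subregions at layer $i$ that meet the flat. This gives the product bound.
Finally, $\Phi(n,k)\le t^{-k}\sum_{j}\binom njt^j\le t^{-k}e^{tn}$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{The case $p=2$.}
Write $K=K_2$. If $K>N$, the trivial bound $2^N$ suffices, so assume $K\le N$.

Let $V$ be the span of the weight vectors through which the neurons read the input, so that $\dim V\le N$. If $V=\{0\}$ there is only one region.
Otherwise every region has the form $(R_A\cap V)+V^\perp$.
Its distance from $x$ equals the distance from the projection of $x$ onto $V$ to $R_A\cap V$, and this projection is Gaussian in $V$ with covariance $\sigma^2I$.
We may therefore assume that $d\le N$.

Set $t=K/N\le1$. We apply Lemma~\ref{lem:transfer} to the nonempty full regions, with $M_k=t^{-Lk}e^{K}$ from Lemma~\ref{lem:slice}.
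For any $s>0$, Markov's inequality gives
\[
\bP(\chi^2_k\le\rho^2)\le e^{s\rho^2/2}\,\bE\,e^{-s\chi_k^2/2}=e^{s\rho^2/2}(1+s)^{-k/2}\le e^{s\rho^2/2}s^{-k/2}.
\]
Choose $s=t^{-2L}$. Then $s^{-k/2}=t^{Lk}$, and $s\rho^2=K$ because $\rho^2=K^{2L+1}/N^{2L}$.
Hence $M_k\,\bP(\chi_k^2\le\rho^2)\le e^{3K/2}$ for every $k$.
The sum has $d+2$ terms, and $(d+1)(d+2)\le(N+2)^2$.

\emph{The case $p=\infty$.}
Since $\|u\|_2\le\sqrt d\,\|u\|_\infty$, we have $\cR_\infty(x,r)\le\cR_2(x,r\sqrt d)$, and the previous case applies.

\emph{The case $p=1$.}
We use Maurey's covering argument \citep{pisier1981}.
Let $k=\lceil K_1\rceil$, and let $Z$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, so that $|Z|\le(2d+1)^k$.
Any $u$ with $\|u\|_1\le1$ is the mean of a random vector taking values in $\{0,\pm e_1,\dots,\pm e_d\}$.
The average of $k$ independent copies has mean squared distance at most $1/k$ from $u$, so some $\zeta\in Z$ satisfies $\|u-\zeta\|_2\le1/\sqrt k$.
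It follows that
\[
\cR_1(x,r)\le\sum_{\zeta\in Z}\cR_2\bigl(x+r\zeta,\ r/\sqrt k\bigr).
\]
Each $x+r\zeta$ is Gaussian with covariance $\sigma^2I$.
Since $N^L\rho\le k^{L+1}$, the $\ell_2$ exponent at radius $r/\sqrt k$ is $(N^L\rho/\sqrt k)^{2/(2L+1)}\le k$.
The case $p=2$ and the inequality $(2d+1)e^{3/2}\le14d$ complete the proof.
\end{proof}

\subsection{Correctness and Running Time}

\begin{lemma}\label{lem:prefix}
At most $(N+1)\,\cR_p(x,r)$ partial or full patterns $A$ satisfy $R_A\ne\emptyset$ and $\dist_p(x,R_A)\le r$.
\end{lemma}

\begin{proof}
The region $R_A$ is the union of the finitely many full regions whose patterns extend $A$, and one of these has the same distance from $x$.
So $A$ is a prefix of a pattern counted by $\cR_p(x,r)$. Each full pattern has $N+1$ prefixes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
By Lemma~\ref{lem:prefix}, it suffices to show that for each $A$ and almost all biases, $P_A\ne\emptyset$ implies $R_A\ne\emptyset$.
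Let $A$ have length $l$, and let $b\in\bR^l$ list the biases of the first $l$ neurons.
We have $(z^A_j(v))_{j\in[l]}=Wv+\Lambda b$, where $W$ and $\Lambda$ depend only on the weights and on $A$, and $\Lambda$ is unit lower triangular.
The set of $b$ with $P_A\ne\emptyset$ is convex, so its boundary has measure zero.
If $b$ lies in its interior, then so does $b-t\Lambda^{-1}A$ for some $t>0$.
A point $v$ that is feasible for these shifted biases satisfies $A(j)z^A_j(v)\ge t$ for all $j$ under the original biases. Hence $v\in R_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Correctness.}
Every finite value of $U$ is the distance to a point that is feasible in \eqref{eq:robustness}, so $U\ge\epsilon^*(x)$ throughout.
Suppose that $\epsilon^*(x)\le r$. The feasible set is closed, so it has a point $v$ nearest to $x$.
Every prefix of $A^v$ has a nonempty region at distance at most $\epsilon^*(x)$.
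Until $A^v$ is processed, one of these prefixes is in the queue at the start of each iteration.
If the loop breaks during this period, then $U\le\delta\le\epsilon^*(x)$. Otherwise, processing $A^v$ makes $U\le\epsilon^*(x)$.

\emph{Work per pattern.}
No pattern is pushed twice, so by Lemma~\ref{lem:prefix} there are at most $(N+1)\,\cR_p(x,r)$ iterations.
Emptiness of $R_A$ is decided by a linear program that maximizes a common slack in the strict inequalities of \eqref{eq:region}.
Distances are given by linear programs for $p\in\{1,\infty\}$ and by convex quadratic programs for $p=2$.
The coefficients come from products of the weight matrices and have polynomial length, so all these programs can be solved exactly in polynomial time \citep{kozlov1980}.
The queue holds fewer than $2^{N+1}$ patterns, so its operations also take polynomial time.

\emph{Rounding.}
We have $\|\hat x-x\|_p\le d\eta/2\le r/2$, and hence $\cR_p(\hat x,r)\le\cR_p(x,3r/2)$.
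Replacing $r$ by $3r/2$ multiplies $K_p$ by at most $(3/2)^{2/3}<4/3$.
Theorem~\ref{thm:count} therefore gives the claimed bounds for $\bE\,\cR_p(\hat x,r)$.

It remains to account for the length of $\hat x$. Write $x=x_0+\sigma g$.
If $\|g\|_\infty\le N+d$, this length is $\poly(S)$.
The opposite event has probability at most $2de^{-(N+d)^2/2}$, and the running time is always at most $2^N\poly(S,\|g\|_\infty)$.
By the Cauchy--Schwarz inequality, this event contributes at most $\poly(S)$ to the expectation.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{Lemmas on Sawtooth Functions and Cuts}

Let $\tau(u)$ be the distance from $u\in\bR$ to the nearest even integer.
In the constructions below, a network with fewer than $N$ neurons is padded with neurons whose weights are zero.

\begin{lemma}\label{lem:saw}
Let $w$ be a positive even integer. Define $\Psi(u)=\tau(w^Lu)$ for $u\in[0,1]$, and $\Psi(u)=0$ otherwise.
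Then $\Psi$ is computed by a network with $L$ hidden layers of $w+1$ neurons each.
\end{lemma}

\begin{proof}
Comparing slopes shows that
\[
\psi(u)=\relu(wu)+2\sum_{j=1}^{w-1}(-1)^j\relu(wu-j)+\relu(wu-w)
\]
equals $\tau(wu)$ on $[0,1]$ and vanishes elsewhere.
Since $\tau(s)\in\pm s+2\bZ$, we have $\tau(w\tau(s))=\tau(ws)$.
Together with $\psi(0)=0$, this shows that $\Psi$ is the $L$-fold composition of $\psi$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $H$ be a multigraph on $[m]$. For every $a\in\bR^m$, the sum $\sum_{ij\in E(H)}\tau(a_i-a_j)$ is at most the size of a maximum cut of $H$.
\end{lemma}

\begin{proof}
Draw $\alpha$ uniformly from $[0,1)$, and split the vertices according to the parity of $\lfloor a_i+\alpha\rfloor$.
Write $a_i-a_j=n+s$ with $n\in\bZ$ and $s\in[0,1)$.
Then $\lfloor a_i+\alpha\rfloor-\lfloor a_j+\alpha\rfloor$ equals $n+1$ with probability $s$, and equals $n$ otherwise.
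So the edge $ij$ is cut with probability $s$ if $n$ is even and $1-s$ if $n$ is odd. In both cases this is $\tau(a_i-a_j)$.
The sum is therefore the expected size of a cut.
\end{proof}

The next lemma is standard. We recall the reduction \citep{papadimitriou1994} to confirm that it has linear size.

\begin{lemma}\label{lem:maxcut}
Under randomized ETH there is $c_0>0$ with the following property.
Given $\theta\in\bZ$ and a multigraph with at most $m$ vertices and at most $m$ edges, no bounded-error algorithm decides in time $\poly(m)e^{c_0m}$ whether some cut has size at least $\theta$.
\end{lemma}

\begin{proof}
By the sparsification lemma \citep{ipz2001}, randomized ETH implies an exponential lower bound for 3-SAT in terms of the number of variables plus the number of clauses.
Replace each clause $a\vee b\vee c$ by the not-all-equal constraints on $(a,b,u)$ and $(\neg u,c,z)$, where $u$ is a new variable for each clause and $z$ is one further variable shared by all clauses.
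Complementing all variables preserves these constraints, so we may take $z$ to be false. The two constraints can then be met, by a choice of $u$, exactly when the clause holds.

Create a vertex for each literal, an edge joining each variable to its negation, and a triangle on the three literals of each constraint.
A cut contains at most two edges of a triangle, with equality exactly when the three literals are not all on the same side.
So the formula is satisfiable if and only if some cut has size equal to the number of variables plus twice the number of constraints.
\end{proof}

\subsection{Tightness of the Region Count}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Write $K=K_2$. Let $w$ be the least even integer with $w\ge6N/K$, so that $w+1\le9N/K$.
Let $m=\lfloor K/(9L)\rfloor$, so that $K/(18L)\le m\le d$.
Take $m$ parallel subnetworks, of which the $i$-th computes $\Psi((v_i+1)/2)$. They use $Lm(w+1)\le N$ neurons.

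Put $h=(K/N)^L=r/\sqrt K$. Then $h\le1$, and the ball of radius $r$ around $x$ contains every point obtained by moving each of the first $m$ coordinates by at most $h$.
The $i$-th subnetwork divides $[-1,1]$ into linear pieces of length $2/w^L$, separated by kinks.
It is affine on each of its regions, and regions are convex, so interior points of different pieces have different patterns.
If $|x_i|\le1$, then $[x_i-h,x_i+h]\cap[-1,1]$ has length at least $h$. This interval meets the interiors of at least $hw^L/2\ge6^L/2$ pieces.

The patterns of different subnetworks can be combined freely, the $x_i$ are independent, and $\bP(|x_i|\le1)>2/3$. Hence
\[
\bE\,\cR_2(x,r)\ge(6^L/3)^m\ge2^{Lm}\ge2^{K/18}.\qedhere
\]
\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{prop:reduction}
Let $p\in\{1,2,\infty\}$ and $\sigma=1$, and suppose that $K=K_p\le\min\{N,d\}$.
Let $B\ge1$ and $m\le K/(25LB^{1/L})$ be positive integers. Let $H$ be a multigraph on $[m]$ with at most $m$ edges, and let $\theta\in[m]$.
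In polynomial time one can construct orthonormal linear forms $\xi_1,\dots,\xi_m$ on $\bR^d$ and a two-class network with $L$ hidden layers and $N$ neurons such that:
\begin{enumerate}
\item[(a)] if every cut of $H$ has size less than $\theta$, then $f_2<f_1$ on all of $\bR^d$;
\item[(b)] if some cut has size at least $\theta$, then every $x$ with $\max_i|\xi_i(x)|\le B$ is within $\ell_p$ distance $r$ of a point where $f_2>f_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q=1$ if $p\in\{1,2\}$, and let $q=\lfloor\sqrt{d/m}\rfloor\ge\frac12\sqrt{d/m}$ if $p=\infty$.
Choose disjoint sets $I_1,\dots,I_m$ of $q^2$ coordinates each, and set $\xi_i(v)=q^{-1}\sum_{j\in I_i}v_j$. These forms are orthonormal.
Since $B^{1/L}N/K\ge1$, there is a multiple $w$ of $8$ with
\[
16B^{1/L}N/K\le w\le24B^{1/L}N/K.
\]
Put $\delta=8B/w^L$. Then $\delta\le\frac12(K/N)^L\le B$.

We first show that any change $\Delta\in[-\delta,\delta]^m$ to $(\xi_1,\dots,\xi_m)$ can be made by a step of $\ell_p$ length at most $r$.
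Add $\Delta_i/q$ to each coordinate in $I_i$. Since $m\le K$, the length of this step is at most
\begin{align*}
m\delta&\le K^{L+1}/N^L=r&&\text{if }p=1,\\
\sqrt m\,\delta&\le K^{L+1/2}/N^L=r&&\text{if }p=2,\\
\delta/q&\le K^{L+1/2}/(N^L\sqrt d)=r&&\text{if }p=\infty.
\end{align*}

Using the function $\Psi$ of Lemma~\ref{lem:saw}, define
\[
f_1(v)=\theta-\tfrac12,\qquad f_2(v)=\sum_{ij\in E(H)}\Psi\Bigl(\frac12+\frac{\xi_i(v)-\xi_j(v)}{8B}\Bigr).
\]
This network has at most $Lm(w+1)\le25LmB^{1/L}N/K\le N$ neurons.
Because $w^L/2$ is even, the term for the edge $ij$ equals $\tau\bigl((\xi_i(v)-\xi_j(v))/\delta\bigr)$ when $|\xi_i(v)-\xi_j(v)|\le4B$. It is zero otherwise.

In case (a), Lemma~\ref{lem:cut} with $a_i=\xi_i(v)/\delta$ gives $f_2(v)\le\theta-1$ for every $v$.

In case (b), fix a cut of size at least $\theta$.
Choose integers $a_i$, even on one side of the cut and odd on the other, with $|\delta a_i-\xi_i(x)|\le\delta$.
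By the previous calculation, some $v$ with $\|v-x\|_p\le r$ has $\xi_i(v)=\delta a_i$ for all $i$.
At this point $|\xi_i(v)-\xi_j(v)|\le2B+2\delta\le4B$.
So each edge of the cut contributes $\tau(a_i-a_j)=1$, and $f_2(v)\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $c_0$ be as in Lemma~\ref{lem:maxcut}, and put $\beta=c_0/4$.
Fix an integer $B_0\ge2$ such that a standard Gaussian lies in $[-(B_0-1),B_0-1]$ with probability at least $e^{-\beta}$. Set $c=\beta/(50B_0)$.

We show that an algorithm violating (i) or (ii) would contradict Lemma~\ref{lem:maxcut}.
Let $(H,\theta)$ be an instance with $m$ large. We may assume that $H$ has exactly $m$ vertices and that $\theta\in[m]$.
We will build the network of Proposition~\ref{prop:reduction} for suitable $B$ and $N$, and then perform \emph{trials}.
A trial draws $\hat x$ and answers ``yes'' if $f_2(\hat x)\ge f_1(\hat x)$. Otherwise it runs the algorithm at $\hat x$, and answers ``yes'' if the algorithm reports $\epsilon^*(\hat x)\le r$.

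Let $\mathcal E$ be the event that $\max_i|\xi_i(\hat x)|\le B$. Suppose the algorithm is correct at $\hat x$.
Then a trial never answers ``yes'' on a no-instance, and on a yes-instance it answers ``yes'' whenever $\mathcal E$ holds.
The variables $\xi_i(x)$ are independent standard Gaussians, and rounding changes each of them by at most $q\eta/2\le1/2$.
The law of $\hat x$ can be sampled to total variation error $2^{-\poly(m)}$ in polynomial time, by bisection on the Gaussian distribution function.

\emph{Part (i).}
Take $B=B_0$, so that $\bP(\mathcal E)\ge e^{-\beta m}$.
Let $N$ be the least integer, beyond the point from which the admissibility conditions hold, with $K/L\ge25Bm$.
Then Proposition~\ref{prop:reduction} applies. For large $m$, admissibility gives $N^\gamma\le K/L\le50Bm$.
Hence $S=\poly(m)$, and the expected running time of the verifier is at most $T=\poly(m)e^{\beta m}$.

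In each trial, stop the verifier after $2Te^{\beta m}$ steps and answer ``no'' if it has not finished.
By Markov's inequality this happens with probability at most $\frac12e^{-\beta m}$.
Allow a sampling error of $\frac14e^{-\beta m}$.
A trial then answers ``yes'' with probability at least $\frac14e^{-\beta m}$ on a yes-instance, and never on a no-instance.
Running $\lceil8e^{\beta m}\rceil$ trials decides the instance with error at most $e^{-2}$ in time $\poly(m)e^{3\beta m}$. This contradicts Lemma~\ref{lem:maxcut}.

\emph{Part (ii).}
Take $B=\lceil\sqrt{2\ln(200m)}\,\rceil+1$. A union bound gives $\bP(\mathcal E)\ge0.99$.
Choose $N$ as before, but with the condition $K/L\ge25B^{1/L}m$.
Since $L$ is fixed, $K/L\le50B^{1/L}m$ and $N=\poly(m)$.
For large $m$ we have $B\le2\sqrt{\ln m}\le2\sqrt{\ln N}$, and so
\[
\frac{cK}{L(\ln N)^{1/(2L)}}\le100\,c\,m\le\beta m.
\]
With sampling error $0.01$, a trial takes time $\poly(m)e^{\beta m}$ and is correct with probability at least $2/3-0.02$.
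A majority vote over a constant number of trials again contradicts Lemma~\ref{lem:maxcut}.
\end{proof}

\end{document}
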